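# The Price of Non-Uniform Costs in Reordering Buffer Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the deterministic competitive ratio of reordering buffer management for every set of admissible color costs and every sufficiently large buffer size $k$. Any number of colors may share a cost. If the costs fall into $m$ dyadic intervals and $\lambda=\log\min\{m,k\}$, then the ratio is
$$\Theta\left(\sqrt{\log k}+\frac{\lambda}{\log\left(2+\lambda/\sqrt{\log k}\right)}\right).$$
A single algorithm, which does not know $m$, attains this bound. In terms of the ratio $\gamma\ge 2$ between the largest and the smallest cost, it is $O(\sqrt{\log k}+\log\log\gamma)$-competitive. This improves exponentially the dependence on $\gamma$ in the $O(\sqrt{\log(\gamma k)})$ bound of Adamaszek, Czumaj, Englert, and Räcke (STOC 2011).

## 1 Introduction

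**Problem statement and motivation.** An instance of reordering buffer management [10] is a sequence of $N$ colored items. In each step an algorithm must output one of the first $k$ items that it has not yet output. These items form its buffer, and an on-line algorithm sees nothing beyond them. Every maximal run of color $c$ in the output costs $w(c)>0$. For example, the colors may be the configurations of a machine, and $w(c)$ the time it takes to set up configuration $c$.

Two incomparable deterministic guarantees are known. The TLC algorithm of Avigdor-Elgrabli and Rabani [3] is $O(\log k/\log\log k)$-competitive for arbitrary costs. The algorithm of Adamaszek et al. [1] is $O(\sqrt{\log(\gamma k)})$-competitive, where $\gamma$ is the ratio between the largest and the smallest cost. The second bound is better for uniform costs, but its advantage is gone by the time $\gamma=k^{\log k}$.

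We ask how non-uniform the costs must be before the problem really becomes harder. Fix a non-empty set $W\subseteq(0,\infty)$, and allow any number of colors, each with a cost from $W$. What is the best deterministic competitive ratio, as a function of $k$ and $W$?

**Our contribution.** Up to constant factors, the answer depends on $W$ only through its number of *scales*,
$$m=\left|\{\lfloor\log w\rfloor : w\in W\}\right|,$$
which may be infinite. (Logarithms are to base 2.) Let $R=R(k,m)$ be the unique number $R\ge\sqrt{\log k}$ that satisfies
$$\left(\frac{R^2}{\log k}\right)^{R}=\min\{m,k\}.$$
Its order of magnitude is the expression in the abstract. We give a deterministic algorithm, called *synchronized eviction* (SYNC), that is $O(R)$-competitive for every $W$ and every $k\ge2$ (Theorem 4.1). For every $W$ and every $k$ above an absolute constant, we prove a matching $\Omega(R)$ lower bound for deterministic algorithms (Theorem 5.1). There are three regimes.

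1. The ratio is $\Theta(\sqrt{\log k})$, as for uniform costs, exactly when $m\le 2^{O(\sqrt{\log k})}$. Since $m\le 2+\log\gamma$, this covers all costs with $\gamma\le 2^{2^{\sqrt{\log k}}}$. The bound of [1] gives $O(\sqrt{\log k})$ only for $\gamma\le k^{O(1)}$.
2. Beyond this threshold the ratio grows gradually. If $\log m=(\log k)^{\alpha}$ for a constant $\alpha\in(\frac12,1]$, then it is $\Theta(\log m/\log\log k)$.
3. The ratio is $\Theta(\log k/\log\log k)$ exactly when $m\ge k^{\Omega(1)}$. These are the cost sets for which the guarantee of TLC cannot be improved.

SYNC keeps a virtual clock. It gives each color a period, which is a power of two close to the color's cost per buffered item, and it evicts the color when the clock shows a multiple of this period. Suppose that SYNC evicts a color many times while the optimal solution cheaply holds on to it. We show that the binary expansion of the clock must then contain many long strings of zeros. Such clock values are so sparse that even a full buffer evicted at each of them, on each of the $m$ scales, costs little.

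**Previous work.** The problem is due to Räcke, Sohler, and Westermann [10], whose algorithm is $O(\log^2k)$-competitive for uniform costs. Englert and Westermann [7] obtained $O(\log k)$ for arbitrary costs, and the bounds of [3] and [1] followed. Adamaszek et al. [1] also proved lower bounds for uniform costs: $\Omega(\sqrt{\log k/\log\log k})$ for deterministic algorithms and $\Omega(\log\log k)$ for randomized ones. With randomization, the ratio $O(\log\log k)$ is attainable for uniform costs [5], and $O((\log\log\gamma k)^2)$ for non-uniform costs [2]. The off-line problem is NP-hard [6], and approximation algorithms appear in [4, 8]. For metric costs see [9].

We borrow several ideas. Our clock plays the role of the dual variables $z_j$ in [3]. That paper also separates the evictions that precede an optimal run from those that overlap it, and exploits geometric growth in both cases. From [1] we take the idea of marking together colors with similar cost per item, and the comparison between items held only by the algorithm and items held only by the optimum. The lower bound of [1], like ours, reuses colors that the algorithm has evicted. Synchronization through power-of-two periods is a classical tool in inventory theory [11].

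## 2 Preliminaries

We number the steps $1,\dots,N$. The item output in step $t$ must be among the first $t+k-1$ input items. Fix an optimal solution OPT of cost $C_{\mathrm{OPT}}$, and let $C_{\mathrm{SYNC}}$ be the cost of our algorithm. Let $A_c(t)$ and $O_c(t)$ be the numbers of items of color $c$ in the buffers of SYNC and OPT at the start of step $t$, and put
$$D_c(t)=O_c(t)-A_c(t).$$
The two buffers always hold equally many items, so $\sum_cD_c(t)=0$. Also, $D_c(t+1)\le D_c(t)$ if OPT outputs color $c$ in step $t$, and $D_c(t+1)\ge D_c(t)$ otherwise.

We assume that $k\ge2$, and write
$$K=\lceil\log k\rceil,\qquad h=30+\lceil\sqrt K\rceil,\qquad y=R/\sqrt{\log k}\ge1 .$$
The definition of $R$ reads $y^{2R}=\min\{m,k\}$, or $2y\log y=\lambda/\sqrt{\log k}$. This gives the estimate of $R$ in the abstract. It also gives $y\le h$. Notice that $K+1\le h^2$.

Powers of two may have negative exponents, and "multiple" always means integer multiple.

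## 3 The SYNC Algorithm

Consider a color $c$ that has $n\ge1$ items in the buffer. We call it *small* if $n\le k/2^h$, and *large* otherwise. Its *period* is the largest power of two that does not exceed
$$\frac{w(c)}{n}\quad\text{if $c$ is small},\qquad\qquad\frac{w(c)}{hn}\quad\text{if $c$ is large}.$$
The period does not increase as $n$ grows.

The algorithm maintains a clock $z$, a set of marked colors, and an active color. Initially $z=0$, and no color is marked or active. In each step it outputs an item of the active color. If the buffer holds no such item, it first does the following.

1. If no color is marked, it performs a *tick*. It advances $z$ to the least larger value that is a multiple of the period of some color in the buffer. It then marks every color in the buffer for which the new value of $z$ is a multiple of its period.
2. It picks any marked color, unmarks it, and makes it active.

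Each marking of a color $c$ produces one run of $c$ in the output, which we call a *block*. The block ends before the next tick, and at the step that follows it $A_c=0$. For a block $b$, let $t_b$ be the step in which it was marked, and let $z_b$ be the clock value after that tick. Let $n_b=A_c(t_b)$, and let $\pi_b$ be the period of $c$ at that tick. We call $b$ small or large according to the status of $c$ at that tick. Thus $b$ contains at least $n_b$ items, $z_b$ is a positive multiple of $\pi_b$, and
$$n_b\pi_b>\frac{w(c)}{2}\ \text{ if $b$ is small},\qquad n_b\pi_b>\frac{w(c)}{2h}\ \text{ always}.\tag{3.1}$$

The *build-up* of $b$ consists of the ticks at which $c$ is in the buffer, after the previous marking of $c$ (if any) and up to and including $t_b$. Along a build-up, $A_c$ does not decrease. Two ticks in different build-ups of $c$ are separated by a step with $A_c=0$.

For $t\le N-k$, let $\delta(t)$ be the amount by which the clock advances in step $t$. For $t>N-k$ put $\delta(t)=0$. Let $Z=\sum_t\delta(t)$.

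**FACT 3.1.** *If $c$ has period $\pi$ at a tick $t$ in the build-up of its block $b$, then $\sum_{t\le\tau\le t_b}\delta(\tau)\le\pi$.*

*Proof.* Let $z^*$ be the least multiple of $\pi$ that exceeds the clock value before step $t$. The later periods of $c$ in the build-up are powers of two no larger than $\pi$, so $z^*$ is a multiple of each of them. Hence the clock cannot skip $z^*$ during the build-up, and if it reaches $z^*$ then $c$ is marked. ■

**FACT 3.2.** *The sum of $A_c(t)\delta(t)$ over a build-up of color $c$ is at most $2h^2w(c)$. The ticks at which $c$ is large contribute at most $2w(c)$. Consequently, $kZ\le2h^2C_{\mathrm{SYNC}}$.*

*Proof.* For $j=1,\dots,K+1$, consider the ticks with $k/2^j<A_c(t)\le k/2^{j-1}$, and apply Fact 3.1 to the first of them. They contribute at most $2w(c)$. If $j\le h$, they contribute at most $2w(c)/h$, and these are exactly the ticks at which $c$ is large. For the last claim, sum over all build-ups and use that the buffer is full whenever $\delta(t)>0$. ■

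## 4 Competitive Analysis

For a set $S$ of steps, define the *backlog* of color $c$ in $S$ by
$$G_c(S)=\sum_{t\in S}\delta(t)\max\{D_c(t),0\}.$$
It measures the space that OPT uses for $c$ in excess of SYNC, integrated over the clock. Let $G=\sum_cG_c(\{1,\dots,N\})$. We first bound $G$, and then charge most blocks to the backlog or to the runs of OPT.

**LEMMA 4.1.** $G\le3C_{\mathrm{OPT}}+2^{-h}kZ$.

*Proof.* As $\sum_cD_c(t)=0$, we have $G=\sum_c\sum_t\delta(t)\max\{-D_c(t),0\}$. Fix $c$. Before the first run of $c$ in OPT we have $D_c\ge0$. Now consider a run of $c$ in OPT, together with the steps that follow it until the next such run or the end of the output. On these steps $D_c$ is first non-increasing and then non-decreasing, so the steps with $D_c<0$ form an interval $I$. On $I$ we have $A_c\ge-D_c>0$. Hence all the ticks in $I$ lie in one build-up. We split them into three sets.

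At the ticks during the run at which $c$ is large, the total contribution is at most $2w(c)$, by Fact 3.2.

A tick $t$ during the run at which $c$ is small contributes at most $2^{-h}k\,\delta(t)$. Every step belongs to just one run of OPT, so over all colors and runs these terms add up to at most $2^{-h}kZ$.

Finally, let $t_0$ be the first tick of $I$ after the run, if there is one. From then on $-D_c(t)\le-D_c(t_0)\le A_c(t_0)$. By Fact 3.1, the remaining ticks contribute at most $w(c)$. ■

The last blocks of all the colors together cost at most $C_{\mathrm{OPT}}$. We set them aside, and in Lemmas 4.2–4.4 "block" means a block that is not the last of its color. When such a block $b$ of color $c$ is marked, some item of $c$ has yet to arrive. Therefore $t_b\le N-k$, and OPT has not finished with $c$. If $b'$ is a later block of $c$, then $z_{b'}-z_b$ is a positive multiple of $\min\{\pi_b,\pi_{b'}\}$, so by (3.1),
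$$\sum_{t_b<t\le t_{b'}}\delta(t)=z_{b'}-z_b\ \ge\ \min\{\pi_b,\pi_{b'}\}\ >\ \frac{w(c)}{2h\max\{n_b,n_{b'}\}}.\tag{4.1}$$

Each run of color $c$ in OPT defines two *stretches* of $c$. The *busy* stretch consists of the steps of the run. The *idle* stretch consists of the steps between this run and the previous run of $c$ (or the start of the output). Every block is marked in a stretch of its color.

Let $r$ be the least power of two with $r\ge8hy$, and let $\rho=r/(2h)\ge4y$. Then $r=O(R)$ and $2R\le r\le16h^2$. Moreover,
$$\rho^r\ \ge\ 4^ry^{2R}\ \ge\ 2^h\min\{m,k\}.\tag{4.2}$$

Two kinds of blocks are not charged to OPT. Call a positive integer *rare* if its binary expansion, written without leading zeros, contains $r$ disjoint strings of $\log r$ consecutive zeros within its $K$ least significant digits. A block $b$ is *rare* if it is small and $z_b/\pi_b$ is rare. It is *tiny* if it is marked in a busy stretch of its color and $n_b\le k/\rho^r$. By (4.2), tiny blocks are small.

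**LEMMA 4.2.** *The rare blocks and the tiny blocks cost at most $6h^22^{-h}kZ$ in total.*

*Proof.* If $m>k$, then (4.2) gives $r^r\ge\rho^r>2k>2^K$. So $r\log r>K$ and $k/\rho^r<1$, and there are no such blocks.

Assume that $m\le k$. Small blocks whose costs lie on one scale have at most $K+1$ different periods. Hence small blocks have at most $mh^2$ periods overall. Fix one such period $\pi$. By (3.1), a small block with this period costs less than $2\pi n_b$.

Among the integers with a given number of binary digits, the fraction of rare ones is at most
$$p=\binom Kr2^{-r\log r}\le\left(\frac{eK}{r^2}\right)^r\le\rho^{-2r}\le\frac{2^{-h}}{m},$$
by a union bound over the positions of the $r$ strings. Summing over the number of digits, at most $2pZ/\pi$ rare integers lie in $[1,Z/\pi]$. The blocks marked at a single tick satisfy $\sum n_b\le k$. So the rare blocks of period $\pi$ cost at most $(2pZ/\pi)\cdot2\pi k\le4\cdot2^{-h}kZ/m$.

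At most one tiny block is marked at each tick, because OPT outputs one color in each step. Blocks of period $\pi$ are marked at no more than $Z/\pi$ ticks. So the tiny blocks of period $\pi$ cost at most $(Z/\pi)\cdot2\pi k/\rho^r\le2\cdot2^{-h}kZ/m$. Summing over $\pi$ proves the lemma. ■

The next lemma is the heart of the analysis. It shows that a long sequence of small blocks with little backlog forces the clock onto rare values.

**LEMMA 4.3.** *In an idle stretch $S$ of color $c$, at most $r+h+2+7r\,G_c(S)/w(c)$ blocks of $c$ that are not rare are marked.*

*Proof.* Put $w=w(c)$ and $g=G_c(S)/w$. Discard the first block of $c$ marked in $S$. After it ends we have $D_c\ge0$. From then on, until the end of $S$, every item of $c$ that SYNC outputs increases $D_c$ by one. We count the remaining large and small blocks separately.

*Part 1: large blocks.* Number them $1,\dots,q$ in order, and let $\sigma_i=n_1+\dots+n_i$. For $i<q$, we have $D_c\ge\sigma_i$ at every tick in $(t_i,t_{i+1}]$. If $n_{i+1}\le\sigma_i$, then by (4.1) the backlog in this interval is at least $w/(2h)$. This happens for at most $2hg$ indices. Otherwise $\sigma_i<k$ and $\sigma_{i+1}>2\sigma_i$. Since $\sigma_1>k/2^h$, this happens for at most $h$ indices. Thus $q\le1+h+2hg$.

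*Part 2: small blocks.* Number them $1,\dots,q$ in order. For $i\le j$, let $G(i,j)$ be the backlog of $c$ in $(t_i,t_j]$. Then
$$G(i,j)\ge n_i(z_j-z_i).\tag{4.3}$$
Call a block $i<q$ *paid* if $G(i,i+1)>w/(4r)$. At most $4rg$ blocks are paid. Next, partition the blocks greedily into consecutive groups: a group that starts at $i$ extends to the largest $j$ with $G(i,j)\le w/2$. There are at most $1+2g$ groups.

Let $i<j$ be in the same group. By (4.3) and (3.1), $z_j-z_i\le w/(2n_i)<\pi_i$. Together with (4.1), this gives
$$\pi_j\le z_j-z_i<\pi_i.\tag{4.4}$$
It follows that $z_j-z_{i+1}<\pi_{i+1}\le z_{i+1}-z_i$, where the first inequality is trivial if $j=i+1$. Therefore, if $i$ is not paid,
$$\pi_j\le z_j-z_i<2(z_{i+1}-z_i)\le\frac{w}{2rn_i}<\frac{\pi_i}{r}.\tag{4.5}$$

Recall that $z_i$ is a positive multiple of $\pi_i$. By (4.5), the $\log r$ binary digits of $z_j$ with place values $\pi_i/2,\pi_i/4,\dots,\pi_i/r$ are all zero, and they lie below the leading digit. Since $\pi_j<\pi_i/r$ and $\pi_i\le w<2k\pi_j$, they are among the $K$ least significant digits of the integer $z_j/\pi_j$. Different unpaid blocks $i<i'$ that precede $j$ in its group give disjoint strings, because (4.5) also shows that $\pi_{i'}<\pi_i/r$.

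So a block that is preceded in its group by $r$ unpaid blocks is rare. Hence each group has at most $r$ blocks that are neither paid nor rare. The number of small blocks that are not rare is thus at most $4rg+r(1+2g)$. Adding Part 1 and the discarded block, and using $2h\le r$, we obtain the lemma. ■

**LEMMA 4.4.** *In a busy stretch $S$ of color $c$, at most $2r+3+r\,G_c(S)/w(c)$ blocks of $c$ that are not tiny are marked.*

*Proof.* Number all the blocks of $c$ marked in $S$ by $1,\dots,q$, and put $d_i=D_c(t_i)\le k$. Both $D_c$ and $O_c$ are non-increasing on $S$. For $i<q$, let $t_i'\in(t_i,t_{i+1}]$ be the step that follows block $i$. As $A_c(t_i')=0$,
$$d_i\ge D_c(t_i')=O_c(t_i')\ge O_c(t_{i+1})=d_{i+1}+n_{i+1}.$$
Hence $d_i\ge0$ for $i\le q-1$, and $d_i\ge n_{i+1}$ for $i\le q-2$.

Let $3\le i\le q-1$. Both $n_{i-1}$ and $n_i$ are at most $d_{i-2}$. By (4.1), the backlog of $c$ in $(t_{i-1},t_i]$ is at least
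$$d_i(z_i-z_{i-1})\ge\frac{w(c)}{2h}\cdot\frac{d_i}{d_{i-2}}.$$
If $d_i\ge d_{i-2}/\rho$, this is at least $w(c)/r$, so there are at most $r\,G_c(S)/w(c)$ such indices. Otherwise $d_i<d_{i-2}/\rho$, and if block $i$ is not tiny then also $d_{i-2}\ge n_i>k/\rho^r$. The $d_i$ are non-increasing and at most $k$, so at most $r$ indices of each parity have these two properties. The indices $1,2,q$ account for three more blocks. ■

**THEOREM 4.1.** *For every $k\ge2$ and every input whose costs lie on at most $m$ scales, $C_{\mathrm{SYNC}}\le O(R(k,m))\cdot C_{\mathrm{OPT}}$, with an absolute implied constant.*

*Proof.* Multiply the bounds of Lemmas 4.3 and 4.4 by $w(c)$, and sum over the runs of OPT. The stretches of a color are disjoint. Adding the last blocks of the colors and the blocks of Lemma 4.2, we get
$$C_{\mathrm{SYNC}}\le(3r+h+6)\,C_{\mathrm{OPT}}+7rG+6h^22^{-h}kZ.$$
By Lemma 4.1, the inequalities $h+6\le r\le16h^2$, and Fact 3.2,
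$$C_{\mathrm{SYNC}}\le25r\,C_{\mathrm{OPT}}+118h^22^{-h}kZ\le25r\,C_{\mathrm{OPT}}+236h^42^{-h}C_{\mathrm{SYNC}}.$$
As $h\ge31$, we have $236h^42^{-h}\le\frac12$. Therefore $C_{\mathrm{SYNC}}\le50r\,C_{\mathrm{OPT}}$, and $r=O(R)$. ■

## 5 The Lower Bound

In this section $r\ge74$, $\ell\ge1$, and $\beta\ge1$ are integer parameters, to be fixed at the end. We assume that
$$\ell\beta\ge r,\qquad 4r^2\ell\,2^{r\ell}\beta^r\le k,\tag{5.1}$$
and that $W$ contains $\mu=\beta^r$ costs $w_1<\dots<w_\mu$ with $w_{a+1}\ge kw_a$. Fix a deterministic on-line algorithm ALG.

The input is a sequence of *batches*, each of which is a string of items of one color. Informally, after ALG evicts a batch, the adversary sends a much larger batch of the same color. It aims to use each color $\Omega(r)$ times on average, while the evicted items of colors that will return occupy only $O(k/r)$ space. An off-line solution can free this much space cheaply.

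**Gadgets.** Each cost $w_a$ has its own *gadget*, which uses only colors of this cost. A gadget has $L=r\ell$ *levels* $0,\dots,L-1$, divided into $r$ *tiers* of $\ell$ consecutive levels. Level $i$ has batch size $s_i$ and capacity $\kappa_i$, where
$$s_i=u\,2^i\beta^{\lfloor i/\ell\rfloor},\qquad\kappa_i=r\,2^{L-i}.$$
Thus $\kappa_is_i=V\beta^{\lfloor i/\ell\rfloor}$, where $V=ur2^L$. Let $T=\sum_i\kappa_is_i$. For $u=1$ we have $T\le k$ by (5.1), so we can choose the integer $u$ such that $4k<T\le8k$. The largest batch size is then $s_{\max}\le T/(2r)\le4k/r$. Notice that $s_{i+\ell}=2^\ell\beta s_i\ge rs_i$. Put $U=T/(2\mu)$.

A gadget maintains a set of *live* colors, which is initially empty. Each live color occupies a level, and is either *pending* or *spent*. Its *size* is the batch size of its level. Level $i$ is *full* if it has $\kappa_i$ live colors. Let $P$ and $X$ be the total sizes of the gadget's pending and spent colors, respectively. To *refill* the gadget, repeat the following as long as $P<U+rX$.

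1. *Select* a spent color $c$ whose level $p$ is as high as possible. If there is no spent color, select a new color $c$ and put $p=-\ell$.
2. Let $i$ be the least level with $i\ge p+\ell$ that is not full. Move $c$ to level $i$, make it pending, and append a batch of $s_i$ items of color $c$ to the input. If there is no such level, *retire* $c$ instead.

A retired color is no longer live and is never used again. Since $U<T$, a new color always finds a level. Each iteration removes a spent color or adds a new color, so the loop terminates.

**Rounds.** In each round the adversary refills all the gadgets. It then runs ALG until exactly $k$ of the items sent so far have not been output. These steps do not depend on the rest of the input. A pending color is *served* if ALG has output an item of its latest batch, and after that an item of another color.

A pending color that is not served has its whole latest batch among the $k$ remaining items, unless it is the color that ALG output last. So these colors have total size at most $k+s_{\max}\le2k$. All the pending colors together have size at least $\mu U>2k$. Hence some color is served.

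The *pivot* of the round is the gadget of largest cost that has a served color. Its served colors become spent, and we call each such event a *hit*. All the cheaper gadgets are *reset*, which means that their live colors are retired. This ends the round. The gadgets that are more expensive than the pivot are unchanged, so their next refill does nothing.

The input ends after an arbitrarily large number of rounds. Let $F_a$ be the number of hits in gadget $a$, and let $\Phi=\sum_aw_aF_a$. Each hit corresponds to a run of ALG that contains an item of the color's latest batch and ends before its next batch arrives. These runs are distinct, so
$$C_{\mathrm{ALG}}\ge\Phi.\tag{5.2}$$
Every round has a hit, so $\Phi$ tends to infinity with the number of rounds.

**LEMMA 5.1.** *The sum of the costs of all the colors in the input is at most $11\Phi/r+B$, where $B$ does not depend on the number of rounds.*

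*Proof.* By (5.1), a gadget has fewer than $r2^{L+1}\le k/(2r)$ live colors. So the colors that are live at the end have bounded total cost. In a round with pivot $a$, the resets retire colors of total cost at most $\frac{k}{2r}\cdot\frac{2w_a}{k}=w_a/r$. Over all rounds this is at most $\Phi/r$. It remains to show that the refills of gadget $a$ retire at most $10F_a/r$ colors.

Let $x$ be such a color, and let $f$ be its number of batches. Each of them is followed by a hit of $x$. Let $\kappa_iY_i$ be the number of hits at level $i$ of this gadget that occur while $x$ is live at a level at least $i$. Put $Y=\sum_iY_i$. The levels from $i$ upwards hold fewer than $2\kappa_i$ colors. Hence, when we sum over all such $x$, the values of $f$ add up to at most $F_a$, and the values of $Y$ to at most $2F_a$. It therefore suffices to prove that
$$f+2Y\ge r/2.\tag{5.3}$$

Suppose that $x$ is selected at level $p$, and consider a color that is spent at this moment, at a level $i\le p$. Ever since that color was last hit, only colors at levels at least $i$ have been selected. So no color has entered these levels from outside, and $x$ was already in one of them at the time of the hit. Thus at most $\kappa_iY_i$ colors are spent at level $i$. The loop condition now shows that whenever $x$ is selected,
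$$P<U+rV\sum_{i\le p}Y_i\,\beta^{\lfloor i/\ell\rfloor}.\tag{5.4}$$
This holds also when $x$ is new, as then $X=0$.

Call a level $i$ *near* if $x$ at some time occupies a level in $(i-\ell,i]$. The near levels are covered by $f$ intervals of length $\ell$. Every other level $i$ is *skipped* at some selection of $x$: we have $i\ge p+\ell$, and $x$ either moves above $i$ or is retired. At this moment level $i$ is full, and all its colors are pending because $i>p$.

*Case 1: $\beta=1$.* Here $U=LV/2$ and $\ell\ge r$. After level $i$ is skipped, it suffers at most $\kappa_iY_i$ hits until $x$ is retired. So when $x$ is retired, $P\ge V(L-f\ell-Y)$. By (5.4),
$$L/2<f\ell+(r+1)Y\le\ell(f+2Y),$$
which gives (5.3).

*Case 2: $\beta\ge2$.* Here $T\le\ell V\beta^r$, so $U\le\ell V/2$. At least $r-2f$ of the tiers $0,\dots,r-1$ contain no near level. All the levels of such a tier $j$ are skipped at the same selection, and at that moment $P\ge\ell V\beta^j$ and $p<j\ell$. Dividing (5.4) by $\ell V\beta^j$ and using $r/\ell\le\beta$, we get
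$$\frac12<\sum_{i<j\ell}Y_i\,\beta^{\lfloor i/\ell\rfloor+1-j}.$$
Sum this over these tiers. The coefficient of each $Y_i$ is at most $1+\beta^{-1}+\beta^{-2}+\dots\le2$. So $(r-2f)/2\le2Y$, which is (5.3). ■

We now construct an off-line solution. By *time $\tau$* we mean the moment at which $\tau$ batches have been sent and ALG has output all but $k$ of their items (or none, if there are fewer than $k$). A batch that has been sent is *intact* if ALG has output none of its items. The times at which a batch is intact form an interval, and the intact batches have total size at most $k$. A color is *finished* if its last batch in the entire input has been sent and is not intact. A batch is *overdue* if it has been sent, it is not intact, and its color is not finished.

**LEMMA 5.2.** *At any time, the overdue batches have total size at most $62k/r$.*

*Proof.* Fix a time $\tau$ in round $t$. Successive batches of a color grow by a factor of at least $r$. So the colors whose latest batch is intact contribute at most $k/(r-1)\le2k/r$. Every other contributing color has a batch after time $\tau$, and it contributes at most twice its size at time $\tau$. We show that these sizes add up to at most $30k/r$.

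In each round, only the pivot of the previous round sends batches of colors that are not new. The batches that it sends in this round have total size at most $T$. Hence the colors whose next batch is sent in round $t$ or round $t+1$ have total size at most $2T/r\le16k/r$.

Each remaining color is still live, with the same size, after the refills of round $t+1$. If it is pending then, it was not served in round $t$, although its latest batch was not intact. Only the color that ALG output last in round $t$ can have this property, and its size is at most $4k/r$.

The other colors are spent after the refills of round $t+1$. At that moment every gadget satisfies $X\le P/r$. The gadgets that were reset in round $t$ have $X=0$. The pivot of round $t$ has $P\le8k$. The more expensive gadgets had no served color, so their values of $P$ add up to at most $2k$. Thus the spent colors have total size at most $10k/r$. ■

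**LEMMA 5.3.** $C_{\mathrm{OPT}}\le96\Phi/r+2B$.

*Proof.* Put $\theta=74/r\le1$, and give each batch the cost of its color. For a level $i$, let $\nu_i(\tau)$ be the number of batches of size $s_i$ that are intact at time $\tau$, over all gadgets. We want to choose a set of batches of size $s_i$ that includes at least $\lfloor\theta\nu_i(\tau)\rfloor$ of these for every $\tau$.

This is a covering problem in which each column of the constraint matrix has consecutive ones. Such a matrix is totally unimodular [12, Chapter 19], so the relaxation with variables in $[0,1]$ has an integral optimum. Setting every variable to $\theta$ is feasible. Hence, treating each $i$ separately, we can choose the batches so that their cost is at most $\theta$ times the cost of all the batches. At any time, the intact batches that are not chosen then have total size at most
$$\sum_is_i\big((1-\theta)\nu_i(\tau)+1\big)\le(1-\theta)k+2s_{\max}.$$

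The off-line solution reads the input batch by batch. To *flush* a color means to output all its items that have been read and not yet output. After reading batch $\tau$, the solution flushes the color of this batch if the batch is chosen. It also flushes every color that becomes finished at time $\tau$. At the end it flushes the unfinished colors.

After the flushes of time $\tau$, the solution holds only items of overdue batches and of intact batches that are not chosen. By Lemma 5.2, even after reading the next batch it holds at most
$$(1-\theta)k+3s_{\max}+62k/r\le k$$
items. So the $t$-th item that it outputs is among the first $t+k-1$ input items, and the solution is feasible.

Let $Q$ be the sum of the costs of all the colors. Every batch is either the first of its color or follows a hit of its color, so all the batches cost at most $Q+\Phi$. The solution therefore costs at most $Q+\theta(Q+\Phi)\le2Q+74\Phi/r$. Lemma 5.1 completes the proof. ■

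**THEOREM 5.1.** *There are absolute constants $k_0$ and $\varepsilon>0$ such that the following holds for every $k\ge k_0$ and every non-empty set $W$ of costs with $m$ scales. On inputs with arbitrarily many colors, all with costs in $W$, every deterministic on-line algorithm has competitive ratio at least $\varepsilon R(k,m)$, even if an additive constant is allowed.*

*Proof.* By (5.2) and Lemma 5.3, any parameters that meet the assumptions of this section give a lower bound of $r/96$. We choose them with $r=\Omega(R)$. As $R\ge\sqrt{\log k}$, the condition $r\ge74$ then holds for large $k$.

If $y<2$, take $\beta=1$ and $r=\ell=\lfloor\frac12\sqrt{\log k}\rfloor$. Only one cost is needed. Since $2^{r\ell}\le k^{1/4}$, (5.1) holds for large $k$.

If $y\ge2$, put $M=\min\{m,k\}=y^{2R}$, and take
$$r=\lfloor R/10\rfloor,\qquad\ell=\lceil(\log k)/R\rceil,\qquad\beta=\lceil y^2\rceil\le y^3.$$
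Then $\ell\beta\ge R\ge r$. We have $(\log k)/R\ge2\log y\ge2$, so $r\ell\le\frac15\log k$. Also $\beta^r\le M^{3/20}$. Hence
$$4r^2\ell\,2^{r\ell}\beta^r\le k^{7/20}\log^2k,$$
and (5.1) holds for large $k$.

To find the costs, list $M$ of the scales of $W$ in increasing order, and take a cost from every $(K+1)$-st of them, starting with the first. This gives at least $M/(K+1)$ costs, and consecutive ones differ by a factor of more than $2^K\ge k$. Since $M\ge2^{2\sqrt{\log k}}$, for large $k$ we have $M/(K+1)\ge M^{3/20}\ge\beta^r$, as required. ■
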